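\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{{\mathbf E}}
\newcommand{\Prob}{{\mathbf P}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\begin{document}

\title{Oscillation Processes with a Gaussian Random Walk Phase:\\
the Frequency Is Typically Not $\sqrt n$-Estimable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

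\begin{abstract}
An unknown periodic pattern is observed in Gaussian noise along a hidden Gaussian random walk with drift $\omega$. We determine the tangent space of this semiparametric model when $\omega/\pi$ is irrational and the pattern is \emph{rich}. Richness is a condition on the high harmonics. It holds almost surely for Gaussian and other random Fourier series with polynomially decaying coefficients, of arbitrarily high finite smoothness. Under these conditions the scores of the pattern span all square integrable martingale differences of the observed process. As a consequence, every estimator of $\omega$ fails to be $\sqrt n$-consistent for almost every frequency and almost every such random pattern. The same holds for the two variances and for the amplitude of each harmonic. For a rich pattern, the efficient information for $\omega$ is positive if and only if $\omega/\pi$ is rational.
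\end{abstract}

\section{Introduction}\label{sec:intro}

We study the oscillation process of Dahlhaus, Dumont, Le Corff and Neddermeyer (2017) in its basic form. The observations are
\begin{equation}\label{obs}
Y_t=f(\phi_t)+\varepsilon_t,\quad t=1,\dots,n,\qquad \varepsilon_t\stackrel{\text{iid}}{\sim}\mathcal N(0,\sigma_\varepsilon^2),
\end{equation}
with a continuous $2\pi$-periodic pattern $f$ and a hidden phase
\begin{equation}\label{state}
\phi_t=\phi_{t-1}+\omega+\eta_t,\qquad \eta_t\stackrel{\text{iid}}{\sim}\mathcal N(0,\sigma_\eta^2).
\end{equation}
The initial phase is uniform on the circle, and $\phi_0$, $(\varepsilon_t)$, $(\eta_t)$ are independent. The parameter is $\theta=(\omega,\sigma_\eta,\sigma_\varepsilon,f)$ with $\omega\in(0,\pi)$ and $\sigma_\eta,\sigma_\varepsilon>0$. Dahlhaus et al.\ proved that $\theta$ is identifiable for nonconstant $f$ and $\omega\notin\pi\Q$, up to shifts and replications of the pattern. They proposed a nonparametric EM estimator and left its consistency and asymptotic normality open.

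The neighbouring models all suggest that the frequency $\omega$ should have a $\sqrt n$-consistent, asymptotically normal estimator. If the phase is deterministic, as in Hannan (1973), an unknown pattern does not change the rate for the frequency (Golubev, 1988; Gassiat and L\'evy-Leduc, 2006; Castillo, 2007; Serra, 2026). If the pattern is parametric, the theory of Jensen and Petersen (1999) and Douc et al.\ (2004) gives asymptotic normality of the maximum likelihood estimator under the usual regularity conditions. If the hidden chain has finitely many states, its transition matrix can be estimated efficiently at rate $\sqrt n$ under rank and positivity conditions, even though the emission laws are nonparametric (Moss and Rousseau, 2022, building on Gassiat et al., 2018).

We show that this expectation is wrong for model (\ref{obs}), (\ref{state}). Our main result, Theorem~\ref{thm:tangent}, concerns $\omega\notin\pi\Q$ and a class of patterns which we call rich. It states that the scores of $f$ are dense among \emph{all} square integrable martingale differences of the process $(Y_t)$. To first order, one unknown function on the circle can therefore imitate any change of the conditional law of $Y_t$ given its whole past. Every smooth pattern becomes rich almost surely when an arbitrarily small random Fourier series with polynomial decay is added to it. For almost every such pattern and almost every $\omega$, any given estimator of $\omega$ fails to be $\sqrt n$-consistent, even if both variances and any fixed number of harmonics are known (Theorem~\ref{thm:noroot}). The same is true for $\sigma_\eta$, for $\sigma_\varepsilon$ and for the amplitude of each harmonic. At the rate $\sqrt n$, this answers the question of asymptotic normality in the negative, for the EM estimator and for every other one.

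The condition $\omega\notin\pi\Q$, which Dahlhaus et al.\ considered unnecessary for identifiability, is needed here. For a rich pattern the efficient information for $\omega$ vanishes at every irrational multiple of $\pi$ and is positive at every rational one (Theorem~\ref{thm:rational}).

Earlier work on unknown functions of a hidden process with continuous state space includes identifiability and consistency results (Dumont and Le Corff, 2017) and scenery reconstruction (Gross, 2020, extending Matzinger and Lember, 2006). We are not aware of an earlier determination of the tangent space in such a model. For independent observations the link between zero information and the failure of $\sqrt n$-estimation is classical (Chamberlain, 1986; van der Vaart, 1991). Full tangent spaces occur in nonparametric mixtures (Tierney and Lambert, 1984), and their meaning for efficiency and testing is described by Chen and Santos (2018). Our proof uses the martingale approximation of Gordin (1969) and a variant of the theorem of Chover et al.\ (1973) on the coefficients of an analytic function of a slowly decaying series.

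Section~\ref{sec:info} states the results on the tangent space, and Section~\ref{sec:inference} their statistical consequences. Section~\ref{sec:examples} gives two examples with positive information, and Section~\ref{sec:conclusion} lists what remains open. The remaining proofs are in Sections~\ref{app:1} and~\ref{app:2}.

\section{Information in Oscillation Processes}\label{sec:info}

We reduce the phases modulo $2\pi$ and extend the stationary process $(\phi_t,Y_t)$ to $t\in\Z$. Integrals over the circle are taken with respect to the uniform probability measure, and $c_k(f)=\int f(x)\e^{-ikx}\rmd x$. Let $q$ be the density of the phase increment on the circle. Then $0<q_-\le q\le q_+<\infty$ for suitable constants, and
\[
q(x)=\sum_{k\in\Z}\lambda_k\e^{-ikx},\qquad \lambda_k=\e^{ik\omega-\nu k^2},\qquad \nu=\sigma_\eta^2/2 .
\]
Positive information for $\omega$ means, roughly, that there is a statistic whose mean reacts to $\omega$ but, to first order, not to $f$. We first discuss informally where such a statistic could come from.

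\begin{enumerate}[1)]
\item \underline{Second moments}: for $\ell\ge1$,
\begin{equation}\label{second}
\Gamma_\theta(\ell):=\E Y_0Y_\ell=\sum_{k}|c_k(f)|^2\lambda_k^\ell .
\end{equation}
The mean of $\sum_\ell a_\ell Y_0Y_\ell$ is insensitive to $f$ if $\operatorname{Re}\sum_\ell a_\ell\lambda_k^\ell=0$ whenever $c_k(f)\ne0$. This is easy to arrange for finitely many harmonics. For infinitely many, the conditions accumulate at the origin.

\item \underline{Nonlinear statistics}: a function of several observations has many more degrees of freedom than a function on the circle. One might thus expect many statistics to be insensitive to $f$. The main work of the paper is to exclude them, including those which involve the infinite past.

\item \underline{Time reversal}: if $\ell\omega\in2\pi\Z$, then $(Y_{\ell t})_t$ is reversible for every pattern. Antisymmetric statistics of this subsequence have mean zero whatever $f$ is. Rational multiples of $\pi$ are therefore exceptional.

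\item \underline{The level}: $\E Y_0=c_0(f)$ depends on no other parameter, so the level is also exceptional.
\end{enumerate}

We now define the scores. The $L^2$-norm of a random variable is written $\|\cdot\|$. Put $\cY_t=\sigma(Y_u,u\le t)$, $\cY=\sigma(Y_u,u\in\Z)$ and $D_tW=\E[W|\cY_t]-\E[W|\cY_{t-1}]$. The range of $D_0$ is the real Hilbert space
\[
\cM=\{X\in L^2(\cY_0):\ \E[X|\cY_{-1}]=0\}.
\]
We write $W_t$ for a random variable $W$ with all time indices increased by $t$. A square integrable function of finitely many phases and observations is called \emph{local}. For local $W$ and $V$, Lemma~\ref{lem:forget} shows that $\Pi W:=\sum_{t\in\Z}D_0W_t$ converges in $\cM$ and that
\begin{equation}\label{covid}
\E[\Pi W\,\Pi V]=\sum_{t\in\Z}\cov\big(\E[W|\cY],\E[V_t|\cY]\big).
\end{equation}

A \emph{direction} is a vector $v=(\dot\omega,\dot\sigma_\eta,\dot\sigma_\varepsilon,h)$, where $h$ is a real trigonometric polynomial. Let $G_z$ be the $\mathcal N(z,\sigma_\varepsilon^2)$ density. The complete-data score and the score are
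\[
U^v=\partial_v\log\big\{q(\phi_0-\phi_{-1})\,G_{f(\phi_0)}(Y_0)\big\},\qquad S_v=\Pi U^v .
\]
This $S_v$ is the usual stationary score of a hidden Markov model, and $\|S_v\|^2$ is the Fisher information per observation (Douc et al., 2004, Section 6.1). We write $S_h$ if $v=(0,0,0,h)$. The efficient information for the frequency is
\[
I_\omega=\inf\{\|S_v\|^2:\ \dot\omega=1\}.
\]
Since $\|S_h\|\le C\|h\|_{L^2}$, nothing changes if more general $h$ are allowed. The variable $U^v_t$ is a centred function of $(\eta_t,\varepsilon_t)$, and this pair is independent of the past and also of $\phi_t$. If $W$ is a function of $Y_1,\dots,Y_r$ with polynomial growth, then $\E[WU_t^v]=0$ unless $1\le t\le r$, and (\ref{covid}) gives
\begin{equation}\label{deriv}
\partial_v\E W=\E[\Pi W\,S_v].
\end{equation}

Next we describe the patterns. For $s>1$ put
\[
\alpha=(s-1)/3,\qquad \jb{k}=1+|k|,\qquad w_K(k)=\jb{k}^{-s}\min(\jb{k},\jb{k-K})^{\alpha}.
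\]
We call $f$ \underline{rich} if the following holds for some $s>1$. For every $N$ and all complex trigonometric polynomials $u_1,\dots,u_N$ there are $\delta>0$, $C<\infty$ and a sequence of integers $K\to\infty$ along which, for $\kappa=1,\dots,N$,
\begin{equation}\label{rich}
K^sc_{\kappa K+d}(f)\to\delta\,c_d(u_\kappa)\quad(d\in\Z),\qquad\quad |c_k(f)|\le Cw_{\kappa K}(k)\quad(k\in\Z).
\end{equation}
Thus, up to a scale factor, every finite configuration appears approximately among the normalized Fourier coefficients near $K,2K,\dots,NK$. This is what random coefficients do. Let $s>1$, $k_0\ge0$ and
\begin{equation}\label{series}
F(x)=2\operatorname{Re}\sum_{k>k_0}k^{-s}\xi_k\e^{ikx}.
\end{equation}
Here the $\xi_k$ are iid complex variables with finite moments of all orders and with a Lebesgue density which is positive near $0$. They may be Gaussian, or uniform on a small disc. Almost surely $F\in C^r$ for all $r<s-1$.

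\begin{proposition}\label{prop:rich}
Almost surely, $f_0+F$ is rich for every pattern $f_0$ with $c_k(f_0)=o(|k|^{-s})$.
\end{proposition}

A rich pattern has two consecutive nonzero Fourier coefficients. It is therefore a basic cycle in the sense of Dahlhaus et al.\ (2017), and their identifiability results apply under the assumptions of the next theorem. Let $\mathcal P_{k_0}$ be the space of real trigonometric polynomials $h$ with $c_k(h)=0$ for $|k|\le k_0$.

\begin{theorem}\label{thm:tangent}
Let $f$ be rich, $\omega\notin\pi\Q$ and $k_0\ge0$. Then the scores $S_h$ with $h\in\mathbb R+\mathcal P_{k_0}$ are dense in $\cM$. Moreover,
\[
\overline{\{S_h:\ h\in\mathcal P_{k_0}\}}=\{X\in\cM:\ \E[X\,\Pi Y_0]=0\},
\]
and this space contains $S_v$ for every direction $v=(\dot\omega,\dot\sigma_\eta,\dot\sigma_\varepsilon,h)$ with $c_0(h)=0$.
\end{theorem}

\begin{theorem}\label{thm:rational}
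Let $f$ be rich. Then $I_\omega>0$ if and only if $\omega\in\pi\Q$.
\end{theorem}

Both theorems hold for all $\sigma_\eta,\sigma_\varepsilon>0$. Proposition~\ref{prop:rich} and Theorem~\ref{thm:tangent} are proved in Section~\ref{app:1}. The ``only if'' part of Theorem~\ref{thm:rational} is immediate from Theorem~\ref{thm:tangent}, and the ``if'' part is proved in Section~\ref{sec:rational}.

\section{Consequences for Statistical Inference}\label{sec:inference}

The proofs for this section are given in Section~\ref{app:2}. The law of $(Y_1,\dots,Y_n)$ is denoted by $P_\theta^n$.

\subsection{The Parametric Rate Is Not Attainable}

Zero information by itself leaves room for irregular estimators. The following result covers all estimators. Fix a parameter $\theta_0$, with frequency $\omega_0$ and pattern $f_0$, and a direction $v=(\dot\omega,\dot\sigma_\eta,\dot\sigma_\varepsilon,h)$. Let $\tau$ be a real random variable with a Lebesgue density, independent of the series $F$ in (\ref{series}), such that $\theta_0+\tau v$ lies in the parameter space almost surely. The data are generated with the parameter
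\begin{equation}\label{prior}
\theta=\theta_0+\tau v+(0,0,0,F).
\end{equation}

\begin{theorem}\label{thm:noroot}
Assume that $c_k(f_0)=o(|k|^{-s})$, that $c_0(h)=0$, and that $\dot\omega\ne0$ or $\omega_0\notin\pi\Q$. Then for every sequence of estimators $\hat\tau_n=\hat\tau_n(Y_1,\dots,Y_n)$ and every $M>0$,
\begin{equation}\label{noroot}
\Prob\big(\sqrt n\,|\hat\tau_n-\tau|\le M\big)\to0
\end{equation}
under the joint law of $\tau$, $F$ and the data. For almost every $(\tau,F)$,
\[
\liminf_{n\to\infty}P_\theta^n\big(\sqrt n\,|\hat\tau_n-\tau|\le M\big)=0\quad\text{for all }M>0 .
\]
\end{theorem}

The first three coordinate directions give the statement for $\omega$, $\sigma_\eta$ and $\sigma_\varepsilon$. To obtain it for $|c_k(f)|$, take $1\le k\le k_0$, $c_k(f_0)=0$, $v=(0,0,0,2\cos kx)$ and $\tau>0$. In each case the estimator may use $\theta_0$, $v$ and the laws of $\tau$ and $F$.

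The theorem also contains a minimax bound. Let $\mathcal B$ be an open ball of periodic $C^r$ functions, for any integer $r\ge0$, and let $O\subset(0,\pi)$ be an open interval. Choose a trigonometric polynomial $f_0\in\mathcal B$, an exponent $s>r+1$ and sufficiently small bounded $\xi_k$. Then (\ref{noroot}) shows that, with known variances and for every $M$,
\[
\inf_{\hat\omega_n}\ \sup_{\omega\in O,\,f\in\mathcal B}P_\theta^n\big(\sqrt n\,|\hat\omega_n-\omega|>M\big)\to1 .
\]

\subsection{How Much Is Lost}

If the first harmonic is present, the loss for the phase parameters is smaller than any power of $n$. This follows from (\ref{second}) with an annihilating polynomial, as in Prony's classical method.

\begin{proposition}\label{prop:upper}
Let $\Theta$ be the set of parameters with $(\omega,\sigma_\eta)$ in a given compact subset of $(0,\pi)\times(0,\infty)$ and with $\sigma_\varepsilon\le L$, $\|f\|_\infty\le L$, $|c_1(f)|\ge1/L$. There are estimators and a constant $C$ such that, for large $n$,
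\[
\sup_{\theta\in\Theta}\E_\theta\big(|\hat\omega_n-\omega|+|\hat\sigma_{\eta,n}-\sigma_\eta|\big)\le n^{-1/2}\exp\big(C(\log n)^{1/3}\big).
\]
\end{proposition}

\subsection{Empirical Averages and Model Checks}

The next statements are analogues of those of Chen and Santos (2018) for independent data.

\begin{corollary}\label{cor}
Let $f$ be rich and $\omega\notin\pi\Q$.
\begin{enumerate}[(i)]
\item If $W$ is a function of finitely many observations with polynomial growth, then
\[
\sup_{h:\,S_h\ne0}\frac{(\partial_h\E W)^2}{\|S_h\|^2}=\sum_{t\in\Z}\cov(W,W_t).
\]
\item Let $a$ be a bounded function on the circle with $\int aq\,\rmd x=0$. Let $Q^n$ be the law of the sample when $q$ is replaced by $q(1+a/\sqrt n)$. Then, in total variation,
\[
\inf_h\ \limsup_{n\to\infty}\dtv\big(Q^n,P^n_{\theta+(0,0,0,h)/\sqrt n}\big)=0 .
\]
\end{enumerate}
\end{corollary}

By (i), the information bound for $\E W$ equals the asymptotic variance of the plain average of the $W_t$. For example, the model does not lower the bound for $\Gamma_\theta(\ell)$ below the variance of the sample moment. By (ii), a test for Gaussian phase increments which keeps its level under all local changes of the pattern has asymptotic power at most equal to that level against $Q^n$.

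\section{Examples with Positive Information}\label{sec:examples}

In both examples we find a polynomial $W$ in the observations and a constant $c\ne0$ with $\partial_v\E W=c\,\dot\omega$ for all directions $v$. By (\ref{deriv}) this implies $I_\omega\ge c^2/\|\Pi W\|^2>0$.

\subsection{Patterns with Finitely Many Harmonics}

Let $f$ be a trigonometric polynomial of degree $d$ with $c_1(f)\ne0$, for instance the cosine. By Hermite interpolation there is a real polynomial $P(z)=\sum_{\ell\ge1}a_\ell z^\ell$ which vanishes at $\lambda_k$ for $|k|\le d$, and which satisfies $P'(\lambda_k)=0$ for $2\le|k|\le d$ and $\lambda_1P'(\lambda_1)=-i$. For $W=\sum_\ell a_\ell Y_0Y_\ell$, formula (\ref{second}) gives
\[
\partial_v\E W=2|c_1(f)|^2\operatorname{Re}\big\{\lambda_1P'(\lambda_1)(i\dot\omega-\sigma_\eta\dot\sigma_\eta)\big\}=2|c_1(f)|^2\,\dot\omega .
\]
Thus $I_\omega>0$ for every $\omega$, and Theorem~\ref{thm:tangent} needs some condition on the high harmonics.

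\subsection{Rational Frequencies}\label{sec:rational}

Let $f$ be rich and $\omega\in\pi\Q$. Put $W=Y_0Y_\ell^2-Y_0^2Y_\ell$ and $b_k=\operatorname{Im}\{\overline{c_k(f)}\,c_k(f^2)\}$. For every parameter and every $\ell\ge1$,
\[
\E W=2i\sum_{k\in\Z}b_k\lambda_k^\ell=-4\sum_{k\ge1}b_k\sin(k\ell\omega)\,\e^{-\nu\ell k^2}.
\]
If $\ell\omega\in2\pi\Z$, all the sines vanish, so that
\[
\partial_v\E W=-4\ell\,\dot\omega\sum_{k\ge1}kb_k\e^{-\nu\ell k^2}.
\]
For large such $\ell$ the first nonzero term dominates the sum. It remains to show that there is one. Choose $k\ge1$ with $c_k(f)\ne0$, and use (\ref{rich}) with $N=1$ and $u_1=1+i\,\overline{c_k(f)}\,\e^{-ikx}$. Lemma~\ref{lem:chain} below, with $\Phi(z)=z^2$, gives
\[
K^{2s}b_K\to2\delta^2\operatorname{Im}c_0(u_1f)=2\delta^2|c_k(f)|^2>0 .
\]
This completes the proof of Theorem~\ref{thm:rational}.

\section{Concluding Remarks}\label{sec:conclusion}

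The $k$-th harmonic enters the autocovariances only through the very small factor $\e^{-\nu k^2}$ and its powers. Nevertheless, for a rich pattern and $\omega\notin\pi\Q$, the harmonics beyond any fixed order remove all first order information on the frequency, the variances and the lower harmonics. The level $c_0(f)$ is not affected.

Several questions remain open. Theorem~\ref{thm:noroot} gives no explicit growth rate for $\sqrt n\,|\hat\omega_n-\omega|$, and we do not know whether Proposition~\ref{prop:upper} is sharp. Our results do not concern consistency of the EM estimator, and they do not exclude a normal limit under a slower normalization. The proof uses the Gaussian form of $\lambda_k$ and the polynomial decay in (\ref{rich}). It does not cover analytic patterns, or the autoregressive conditional duration model which Dahlhaus et al.\ use for the phase in applications.

\section{Appendix 1: The Tangent Space}\label{app:1}

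Let $p_r$ be the density of $(Y_1,\dots,Y_r)$, with $p_0=1$ and $p=p_1$. Then
\begin{equation}\label{pr}
q_-\,p_r\otimes p_{r'}\le p_{r+r'}\le q_+\,p_r\otimes p_{r'} .
\end{equation}
Let $\cV$ be the complex Hilbert space $L^2(\mathbb R,\rmd y/p(y))$. In it, $p$ is a unit vector with orthogonal complement $\cV_0=\{\psi\in\cV:\int\psi\,\rmd y=0\}$.

Since $p(y)\ge c\,G_0(y)\e^{-C|y|}$, the map $z\mapsto G_z$ extends to an entire function with values in $\cV$, and $\int G_z\,\rmd y=1$. The $G_z$ span a dense subspace. Indeed, if $\chi$ is orthogonal to $G_z$ for all imaginary $z$, then the integrable function $G_0\bar\chi/p$ has zero Fourier transform. We use the $\cV$-valued functions
\[
g(x)=G_{f(x)},\qquad \dot g(x)=\partial_zG_z\big|_{z=f(x)},
\]
and write $g_k=c_k(g)$. Note that $g_0=p$, while $\dot g(x)$ and the $g_k$ with $k\ne0$ lie in $\cV_0$.

The first lemma is a chain rule for high Fourier coefficients, in the spirit of Chover et al.\ (1973).

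\begin{lemma}\label{lem:chain}
Suppose that (\ref{rich}) holds along a sequence $K\to\infty$, and let $\Phi$ be an entire function with values in a Banach space. Then, along that sequence,
\[
K^sc_{\kappa K+d}(\Phi\circ f)\to\delta\,c_d\big(u_\kappa\cdot(\Phi'\circ f)\big),\qquad K^s\|c_{\kappa K+d}(\Phi\circ f)\|\le C\jb{d}^{s+\alpha}.
\]
Moreover $\|c_k(\Phi\circ f)\|\le C\jb{k}^{\alpha-s}$.
\end{lemma}

\begin{proof}
Write $w=w_{\kappa K}$. From $\jb{k+l}\le\jb{k}\jb{l}$ we obtain $K^sw(\kappa K+d)\le\jb{d}^{s+\alpha}$ and
\begin{equation}\label{weight}
w(l)\,w(k-l)\le2^s\jb{l}^{2\alpha-s}\,w(k)\qquad\text{if }|l|\le|k-l| .
\end{equation}
As $s-2\alpha>1$, it follows that $w*w\le Cw$ uniformly in $K$. Hence $|c_k(f^m)|\le C^mw(k)$ for all $m\ge0$. Summing the Taylor series of $\Phi$ gives the two bounds.

For $\Phi(z)=z^m$ we prove the limit by induction, the cases $m=0,1$ being clear. Let $k=\kappa K+d$ and split $c_k(f^{m+1})=\sum_lc_l(f^m)c_{k-l}(f)$ according to whether $|l|\le|k-l|$. After multiplication by $K^s$, dominated convergence applies to each part by (\ref{weight}). The two limits are $\delta c_d(u_\kappa f^m)$ and $m\delta c_d(u_\kappa f^m)$. The general case follows from the Taylor series, again by dominated convergence.
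\end{proof}

The second lemma extends an identity from the graph $\{z=f(x)\}$ to all $(x,z)$.

\begin{lemma}\label{lem:graph}
Let $f$ be rich. Let $\beta(x)=\sum_l\beta_l\e^{ilx}$, where the $\beta_l$ are linear functionals on $\cV$ with $\|\beta_l\|\le C\e^{-cl^2}$.
\begin{enumerate}[(i)]
\item If $\beta(x)g(x)=0$ for all $x$, then all $\beta_l$ are zero.
\item If $\beta(x)\dot g(x)=0$ for all $x$, then all $\beta_l$ vanish on $\cV_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $\beta(x)\Phi(f(x))\equiv0$ for an entire $\cV$-valued $\Phi$. Lemma~\ref{lem:chain} with $N=1$ and $u_1=1$ gives, for every $d$,
\[
0=\sum_l\beta_l\big(K^sc_{K+d-l}(\Phi\circ f)\big)\to\delta\,c_d\big(\beta\,(\Phi'\circ f)\big).
\]
Thus $\beta(x)\Phi'(f(x))\equiv0$. By iteration all derivatives of $z\mapsto\beta(x)\Phi(z)$ vanish at $z=f(x)$, so this function is zero. In case (i) we get $\beta(x)G_z=0$ for all $z$, and hence $\beta(x)=0$. In case (ii), $\beta(x)G_z$ does not depend on $z$, and hence $\beta(x)$ is a multiple of the functional $\psi\mapsto\int\psi\,\rmd y$.
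\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:tangent}.}
Let $X\in\cM$ be orthogonal to $S_h$ for all $h\in\mathbb R+\mathcal P_{k_0}$. We have to show that $X=0$. Steps 1) and 2) turn orthogonality into one equation for each large integer $m$. Step 3) sorts the terms of this equation by their rate of decay in $m$. Steps 4) and 5) show that there can be no slowest term, and Steps 6) and 7) conclude.

\medskip
\noindent 1) \textbf{Coefficients of $X$.}
For $r\ge0$ let $\mathcal G_r=\sigma(\phi_0,Y_{1:r},\phi_{r+1})$. Since $\E[X_tW]=\E[X_tD_tW]$, Lemma~\ref{lem:forget} gives $\|\E[X_t|\mathcal G_r]\|\le\varrho^{\operatorname{dist}(t,[0,r+1])}\|X\|$. We may therefore define
\[
\Lambda_r(\phi_0,Y_{1:r},\phi_{r+1})=\sum_{t\in\Z}\E[X_t|\mathcal G_r],
\]
with $\E\Lambda_r=0$ and $\|\Lambda_r\|\le C(r+1)$. Given $\mathcal G_r$, the phases $\phi_{1:r}$ are independent of $\cY$. Hence
\begin{equation}\label{repr}
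\E[X\,\Pi W]=\sum_t\E[X_tW]=\E[\Lambda_rW]\qquad\text{for all }W\in L^2(\phi_{0:r+1},Y_{1:r}).
\end{equation}
For $j,k\in\Z$ and $\Psi\in\cV^{\otimes r}$ put
\[
[j|\Psi|k]=\iiint\Lambda_r(x,y,x')\,\e^{ijx}\,\Psi(y)\,\e^{-ikx'}\,\rmd x\,\rmd y\,\rmd x'.
\]
We write tensor products as \emph{words}, with letters separated by commas. The word $p^b$ consists of $b$ letters $p$, and $r=0$ corresponds to the empty word. The density of $(\phi_0,Y_{1:r},\phi_{r+1})$ is at least $q_-^2p_r(y)$. By the Cauchy--Schwarz inequality and (\ref{pr}), there is a $C_0\ge1$ with
\begin{equation}\label{bound}
\big|[j|\Psi|k]\big|\le C(r+1)\Big(\int\frac{|\Psi|^2}{p_r}\,\rmd y\Big)^{1/2}\le C_0^{r+1}\|\Psi\|_{\cV^{\otimes r}} .
\end{equation}
For $W\in L^2(\mathcal G_r)$, (\ref{repr}) and $\Pi W=\Pi W_1$ give $\E[\Lambda_rW]=\E[\Lambda_{r+1}W]=\E[\Lambda_{r+1}W_1]$. This means that, almost everywhere,
\begin{align*}
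\Lambda_r(x,y,x')&=\iint\Lambda_{r+1}\big(x,(y,y'),x''\big)\,G_{f(x')}(y')\,q(x''-x')\,\rmd y'\rmd x''\\
&=\iint\Lambda_{r+1}\big(x'',(y',y),x'\big)\,G_{f(x)}(y')\,q(x-x'')\,\rmd y'\rmd x''.
\end{align*}
Inserting the Fourier series of $q$, we obtain
\begin{equation}\label{rec}
[j|\Psi|k]=\sum_l\lambda_l\,[j|\Psi,g_{k-l}|l]=\sum_l\lambda_l\,[l|g_{l-j},\Psi|k].
\end{equation}
Call $\Psi$ \emph{null} if $[j|\Psi|k]=0$ for all $j,k$. If $\Psi$ is null, the first identity in (\ref{rec}) says that $\sum_l\lambda_l\e^{ilx}[j|\Psi,g(x)|l]\equiv0$. By Lemma~\ref{lem:graph}(i), $(\Psi,\chi)$ is then null for every $\chi\in\cV$. The second identity does the same on the left. Thus
\begin{equation}\label{ext}
\text{a null word stays null when letters are added on either side.}
\end{equation}

\medskip
\noindent 2) \textbf{The orthogonality relations.}
Define functionals on $\cV$ by
\[
\beta_m\psi=\sum_{k-j=m}\lambda_j\lambda_k\,[j|\psi|k],\qquad \beta(x)=\sum_m\beta_m\e^{imx}.
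\]
Apply (\ref{repr}) with $r=1$ to the complete-data score $h(\phi_1)\varepsilon_1/\sigma_\varepsilon^2$. This gives $\E[XS_h]=\int hP\,\rmd x$, where $P(x)=\beta(x)\dot g(x)$. So $P$ is a trigonometric polynomial of degree at most $k_0$ with $c_0(P)=0$. The functional $\mu\psi=\int y\psi(y)\,\rmd y$ is continuous on $\cV$, and $\mu\dot g(x)=1$. Lemma~\ref{lem:graph}(ii), applied to $\beta-P\mu$, yields
\begin{equation}\label{orth}
\beta_m\psi=0\qquad\text{for all }\psi\in\cV_0,\text{ if }m=0\text{ or }m>k_0 .
\end{equation}

\medskip
\noindent 3) \textbf{Expansion for large $m$.}
Fix $\psi\in\cV_0$ and any integer $J$ so large that $C_0|\lambda_k|\le1/2$ for $|k|>J$. Put $\tilde g_k=g_k$ for $k\ne0$ and $\tilde g_0=0$. Separate the term $l=k$ in the first sum in (\ref{rec}) and iterate. For $|k|>J$ the remainder tends to zero by (\ref{bound}), so that
\[
\lambda_k[j|\Psi|k]=\sum_{b\ge1}\lambda_k^b\sum_l\lambda_l\,[j|\Psi,p^{b-1},\tilde g_{k-l}|l].
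\]
There is a corresponding expansion on the left for $|j|>J$. For $a,b\ge1$ define
\begin{align*}
R_b(j,k)&=\sum_l\lambda_l\,[j|\psi,p^{b-1},\tilde g_{k-l}|l],\qquad
L_a(j,k)=\sum_l\lambda_l\,[l|\tilde g_{l-j},p^{a-1},\psi|k],\\
B_{a,b}(j,k)&=\sum_{l,l'}\lambda_l\lambda_{l'}\,[l|\tilde g_{l-j},p^{a-1},\psi,p^{b-1},\tilde g_{k-l'}|l'].
\end{align*}
By (\ref{bound}) and Lemma~\ref{lem:chain},
\begin{equation}\label{RLB}
|R_b(j,k)|+|L_b(j,k)|\le CC_0^b,\qquad |B_{a,b}(j,k)|\le CC_0^{a+b}\jb{j}^{\alpha-s}\jb{k}^{\alpha-s}.
\end{equation}
For $m>\max(2J,k_0)$, equation (\ref{orth}) becomes $\Sigma_2(m)+\Sigma_3(m)=0$, where
\begin{align*}
\Sigma_2(m)&=\sum_{b\ge1}\sum_{|j|\le J}\big\{\lambda_j\lambda_{m+j}^bR_b(j,m+j)+\lambda_{-j}\lambda_{-m-j}^bL_b(-m-j,-j)\big\},\\
\Sigma_3(m)&=\sum_{a,b\ge1}\ \sum_{k-j=m,\ |j|,|k|>J}\lambda_j^a\lambda_k^b\,B_{a,b}(j,k).
\end{align*}
The subscripts count the letters from $\cV_0$. Let $\cA_2$ be the set of $(b,j)$ with $|j|\le J$ for which
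\[
[j|\psi,p^{b-1},\chi|l]\ne0\quad\text{or}\quad[l|\chi,p^{b-1},\psi|{-j}]\ne0\qquad\text{for some }l\in\Z,\ \chi\in\cV_0 .
\]
Let $\cA_3$ be the set of $(a,b)$ for which $(\chi,p^{a-1},\psi,p^{b-1},\chi')$ is not null for some $\chi,\chi'\in\cV_0$. Only these pairs contribute to $\Sigma_2$ and $\Sigma_3$. We will show that both sets are empty.

If $\cA_2\ne\emptyset$, let $(b,j)$ be its lexicographically first element. By (\ref{RLB}), for some $c>0$,
\begin{multline}\label{as2}
\e^{\nu b(m+j)^2}\Sigma_2(m)=\lambda_j\e^{ib\omega(m+j)}R_b(j,m+j)\\
+\lambda_{-j}\e^{-ib\omega(m+j)}L_b(-m-j,-j)+O(\e^{-cm}).
\end{multline}
For $\Sigma_3$ put $\rho(a,b)=ab/(a+b)$ and $\gamma_n(t)=\exp(i\omega t-\nu t^2/n)$. If $k-j=m$, then $aj^2+bk^2=\rho(a,b)m^2+(aj+bk)^2/(a+b)$, and so
\[
\lambda_j^a\lambda_k^b=\e^{-\nu\rho(a,b)m^2}\,\gamma_{a+b}(aj+bk).
\]
By (\ref{RLB}) and the choice of $J$, all pairs with $a\ge a_0$ and $b\ge b_0$ together contribute $O(\e^{-\nu\rho(a_0,b_0)m^2})$ in absolute value. Every set of pairs of positive integers has only finitely many minimal elements in the coordinatewise order, and $\rho$ is strictly increasing in each argument. Hence, if $\cA_3\ne\emptyset$, then $\rho$ attains its minimum $\rho_*$ over $\cA_3$ on a finite set $\cA_*$. Applying the last bound to the minimal elements of $\cA_3\setminus\cA_*$ gives
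\begin{equation}\label{as3}
\e^{\nu\rho_*m^2}\Sigma_3(m)=\sum_{(a,b)\in\cA_*}\ \sum_{k-j=m}\gamma_{a+b}(aj+bk)\,B_{a,b}(j,k)+O(\e^{-cm^2}).
\end{equation}
Here we have dropped the restriction $|j|,|k|>J$. This is allowed because the terms with $|aj+bk|>m/2$ contribute $O(\e^{-cm^2})$, while all other terms have $|j|,|k|\ge m/(2a+2b)$. The same observation and (\ref{RLB}) show that
\begin{equation}\label{small}
\e^{\nu\rho_*m^2}\Sigma_3(m)=O(m^{2\alpha-2s})=o(m^{-s}).
\end{equation}

\medskip
\noindent 4) \textbf{$\Sigma_2$ cannot dominate.}
Suppose that $\cA_2$ has a first element $(b,j)$, and that either $\cA_3=\emptyset$ or $b(m+j)^2\le\rho_*m^2$ for all large $m$. By (\ref{small}), the right side of (\ref{as2}) is then $o(m^{-s})$.

Let $u$ be a trigonometric polynomial, and take a sequence $K$ as in (\ref{rich}) with $N=1$ and $u_1=u$. Passing to a subsequence, we may assume that $\e^{ib\omega K}\to\zeta$. Put $m+j=K+d$ in (\ref{as2}) and multiply by $K^s$. Lemma~\ref{lem:chain} and dominated convergence give
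\[
\lambda_j\zeta\,\e^{ib\omega d}c_d(uA)+\lambda_{-j}\bar\zeta\,\e^{-ib\omega d}c_d(u\tilde A)=0\qquad\text{for all }d\in\Z,
\]
with the continuous functions
\[
A(x)=\sum_l\lambda_l\e^{ilx}[j|\psi,p^{b-1},\dot g(x)|l],\qquad
\tilde A(x)=\sum_l\lambda_l\e^{-ilx}[l|\dot g(x),p^{b-1},\psi|{-j}].
\]
Therefore $|(uA)(x+b\omega)|=|(u\tilde A)(x-b\omega)|$ for all $x$ and all $u$. Since $\omega\notin\pi\Q$, the points $x\pm b\omega$ are distinct on the circle, and $u$ can be chosen to vanish at either one but not at the other. Hence $A\equiv\tilde A\equiv0$. By Lemma~\ref{lem:graph}(ii), $(b,j)\notin\cA_2$, which is a contradiction.

\medskip
\noindent 5) \textbf{$\Sigma_3$ cannot dominate.}
Suppose that $\cA_3\ne\emptyset$. By Step 4), either $\cA_2$ is empty, or its first element satisfies $b>\rho_*$, or it satisfies $b=\rho_*$ and $j>0$. In all three cases $\e^{\nu\rho_*m^2}\Sigma_2(m)=O(\e^{-cm})$. So the double sum in (\ref{as3}) is $O(\e^{-cm})$.

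Let $N$ be a common multiple of the numbers $a+b$ with $(a,b)\in\cA_*$. Given $u_1,\dots,u_N$, take a sequence $K$ as in (\ref{rich}) and put $m=NK+d$. In the term belonging to $(a,b)$, set
\[
\kappa=Nb/(a+b),\qquad\kappa'=Na/(a+b),
\]
and replace $(j,k)$ by $(-\kappa K-j,\ \kappa'K+k)$. The new indices satisfy $j+k=d$, and the weight becomes $\gamma_{a+b}(bk-aj)$, which does not depend on $K$. Multiply by $K^{2s}$. Lemma~\ref{lem:chain} and dominated convergence give
\begin{equation}\label{limit3}
\sum_{(a,b)\in\cA_*}\iint u_\kappa(x)\,u_{\kappa'}(x')\,A_{a,b}(x,x')\,T_d^{a,b}(x,x')\,\rmd x\,\rmd x'=0,
\end{equation}
with the continuous functions
\begin{align*}
A_{a,b}(x,x')&=\sum_{l,l'}\lambda_l\lambda_{l'}\e^{-ilx+il'x'}[l|\dot g(x),p^{a-1},\psi,p^{b-1},\dot g(x')|l'],\\
T_d^{a,b}(x,x')&=\sum_{j+k=d}\gamma_{a+b}(bk-aj)\,\e^{-ijx-ikx'}.
\end{align*}

Fix $(a,b)\in\cA_*$, and let all polynomials other than $u_\kappa$ and $u_{\kappa'}$ be zero. A pair in $\cA_*$ is determined by the ratio $b/(a+b)$. So only $(a,b)$ and $(b,a)$ can remain in (\ref{limit3}), and $A_{b,a}\equiv0$ if $(b,a)\notin\cA_*$. As $u_\kappa$ and $u_{\kappa'}$ are arbitrary,
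\begin{equation}\label{point}
A_{a,b}(x,x')\,T_d^{a,b}(x,x')+A_{b,a}(x',x)\,T_d^{b,a}(x',x)=0\qquad\text{for all }x,x',d.
\end{equation}
If $a=b$, then $\kappa=\kappa'$, and (\ref{point}) follows by polarization.

In the rest of this step write $n=a+b$, $z=x-x'$ and $\vartheta_d(z)=\sum_k\e^{-\nu(nk-ad)^2/n}\e^{ikz}$. After cancelling $\e^{-idx}$, equation (\ref{point}) reads
\[
A_{a,b}(x,x')\,\e^{-iad\omega}\vartheta_d(z+n\omega)+A_{b,a}(x',x)\,\e^{iad\omega}\vartheta_d(z-n\omega)=0 .
\]
The function $\vartheta_0$ is a wrapped normal density and hence positive. Let $H=\vartheta_1/\vartheta_0$. Up to a nonvanishing factor, the determinant of the two equations with $d=0$ and $d=1$ is
\[
\e^{ia\omega}H(z-n\omega)-\e^{-ia\omega}H(z+n\omega)=2i\sum_k\sin\big((a-nk)\omega\big)\,c_k(H)\,\e^{ikz}.
\]
None of the sines vanishes, because $0<a<n$ and $\omega\notin\pi\Q$. Since $H\not\equiv0$, the determinant is a nonzero real-analytic function of $z$ and has finitely many zeros on the circle. By continuity, $A_{a,b}\equiv0$. Lemma~\ref{lem:graph}(ii), applied first in $x'$ and then in $x$, shows that $(a,b)\notin\cA_3$. This is a contradiction.

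Thus $\cA_3=\emptyset$, and Step 4) now gives $\cA_2=\emptyset$.

\medskip
\noindent 6) \textbf{All words are null.}
Since $\psi$ was arbitrary and $J$ can be arbitrarily large, $(\psi,p^b,\chi)$ is null for all $b\ge0$ and $\psi,\chi\in\cV_0$. Consider words whose letters belong to $\{p\}\cup\cV_0$. By (\ref{ext}), such a word is null if at least two of its letters lie in $\cV_0$. The difference $p_r-p^r$ is orthogonal to $p^r$ in $\cV^{\otimes r}$. It therefore lies in the closed span of the words with at least one letter in $\cV_0$. For $\psi\in\cV_0$, (\ref{rec}) now gives
\[
[j|\psi|k]=\lambda_k^r\,[j|\psi,p^r|k]=\lambda_k^r\,[j|\psi,p_r|k].
\]
By (\ref{pr}) and the first bound in (\ref{bound}), the last bracket is $O(r)$. Letting $r\to\infty$ shows that $[j|\psi|k]=0$ if $k\ne0$. The same argument on the left covers $j\ne0$, and then $[0|\psi|0]=\beta_0\psi=0$ by (\ref{orth}). So every $\psi\in\cV_0$ is null, and by (\ref{ext}) so is every word with a letter in $\cV_0$.

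We repeat this argument for the empty word. It gives $[j|\emptyset|k]=\lambda_k^r[j|p_r|k]=\lambda_j^r[j|p_r|k]$, which forces $[j|\emptyset|k]=0$ unless $j=k=0$. Hence $\Lambda_0$ is constant, and it is zero because $\E\Lambda_0=0$. By (\ref{ext}), all words are null, so $\Lambda_r=0$ for all $r$. By (\ref{repr}), $\sum_t\E[X_tW]=0$ for every local $W$.

\medskip
\noindent 7) \textbf{Conclusion.}
Let $V\in L^2(Y_{-r:0})$ and $V'=\E[V|\phi_{-r-1},Y_{-r:-1}]$. Then $V-V'$ is local, and $\E[V-V'|\cY_{-1}]=0$ by the Markov property. Therefore
\[
0=\sum_{t\ge0}\E[X_t(V-V')]=\E[XV]-\sum_{t\ge0}\E[X_tD_tV'].
\]
By Lemma~\ref{lem:forget}(ii), the last sum is at most $C\varrho^r\|V\|$ in absolute value. Thus $\|\E[X|Y_{-r:0}]\|\le C\varrho^r$, and $r\to\infty$ gives $X=0$. This proves density.

It follows that the closure of $\{S_h:h\in\mathcal P_{k_0}\}$ has codimension at most one. By (\ref{deriv}), $\E[\Pi Y_0\,S_v]=c_0(h)$ for every direction $v$. So $\Pi Y_0$ is nonzero and orthogonal to that closure, and the remaining assertions follow. \hfill$\Box$

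\subsection{Technical Lemmata}

The following is an $L^2$ form of the well-known forgetting property of hidden Markov models (cf.\ Douc et al., 2004). Put $\varrho=(1-q_-/q_+)^{1/2}<1$.

\begin{lemma}\label{lem:forget}
\begin{enumerate}[(i)]
\item Let $\mathcal H$ be generated by any set of observations and possibly by one phase $\phi_a$ with $a\le b$. Let $W\in L^2(\mathcal H,(\phi_t)_{t\le b})$ and $V\in L^2(\mathcal H,(\phi_t)_{t\ge b+k})$ with $k\ge0$. Then $|\E\cov(W,V|\mathcal H)|\le\varrho^k\|W\|\|V\|$.
\item If $t>b$ and $W\in L^2(\cY_{t-1},(\phi_u)_{u\le b})$, then $\|D_tW\|\le\varrho^{t-b}\|W\|$.
\item If $W\in L^2(\phi_{a:b},Y_{a:b})$, then $\|D_tW\|\le\varrho^{\operatorname{dist}(t,[a,b])}\|W\|$ for all $t$. The series defining $\Pi W$ and the series in (\ref{covid}) converge absolutely, and (\ref{covid}) holds.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By martingale convergence it suffices to treat finitely many observations. Given $\mathcal H$, the phases evolve after time $b$ as a Markov chain with transition densities proportional to $q(x'-x)B_t(x')$, for some positive functions $B_t$. These densities are at least $(q_-/q_+)B_t(x')/\int B_t$. The chain can thus be constructed together with an event of probability $1-\varrho^{2k}$, independent of $(\phi_t)_{t\le b}$, on which $(\phi_t)_{t\ge b+k}$ is independent of $(\phi_t)_{t\le b}$. Centre $W$ conditionally. The event then contributes nothing to the covariance, and the Cauchy--Schwarz inequality on its complement gives the bound.

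(ii) Put $V=\E[D_tW|\cY_{t-1},\phi_t]$. Then $\|D_tW\|^2=\E[WD_tW]=\E\cov(W,V|\cY_{t-1})$, and (i) applies.

(iii) The case $t>b$ is contained in (ii), and the case $a\le t\le b$ is trivial. Let $t<a$. For centred $V\in L^2(\cY_t)$, the Markov property gives $\E[VW]=\cov(\E[V|\phi_t],\E[W|\phi_a])$. By (i) with trivial $\mathcal H$,
\[
\|D_tW\|\le\|\E[W|\cY_t]-\E W\|\le\varrho^{a-t}\|W\| .
\]
In particular $\E[W|\cY]-\E W=\sum_uD_uW$. The right side of (\ref{covid}) is therefore the absolutely convergent sum $\sum_{t,u}\E[D_uW\,D_uV_t]$, which equals $\E[\Pi W\,\Pi V]$ by stationarity.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{prop:rich}.}
Adding $f_0$ affects neither condition in (\ref{rich}), so we may take $f_0=0$. By the Borel--Cantelli lemma, $\sup_kk^{-\alpha}|\xi_k|<\infty$ almost surely. Let $\mathbb D$ be an open disc around $0$, of radius at most $1$, on which the density of $\xi_k$ is positive.

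Fix $N,D\ge1$ and points $z_{\kappa,d}\in\mathbb D\cap(\Q+i\Q)$ for $1\le\kappa\le N$ and $|d|\le D$. For large $K$ consider the event that, for all $\kappa\le N$,
\[
|\xi_{\kappa K+d}-z_{\kappa,d}|<1/D\quad(|d|\le D),\qquad |\xi_{\kappa K+d}|\le|d|^\alpha\quad(D<|d|<K/2).
\]
Its probability is bounded away from zero, because each condition has positive probability and $\sum_d\Prob(|\xi_k|>|d|^\alpha)<\infty$. These events are independent when $K$ runs through the powers of $2N+1$. Almost surely, infinitely many of them occur, simultaneously for the countably many choices of $(N,D,z)$.

Given $u_1,\dots,u_N$, choose $\delta>0$ such that all numbers $\delta\kappa^sc_d(u_\kappa)$ lie in $\mathbb D$. For each $D$, approximate them within $1/D$ by points $z_{\kappa,d}$, and choose $K_D>K_{D-1}$ for which the event occurs. The limit in (\ref{rich}) holds along $(K_D)$. If $|k-\kappa K|<K/2$, then $|\xi_k|\le2\jb{k-\kappa K}^\alpha$. For all other $k$ we have $|k|\le(2N+1)|k-\kappa K|$. Together with $|\xi_k|\le Ck^\alpha$, this gives the bound in (\ref{rich}). \hfill$\Box$

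\section{Appendix 2: Bounds for Estimators and Tests}\label{app:2}

\begin{lemma}\label{lem:tv}
Let $\sigma_\varepsilon$, $f$ and the increment density $q$ be continuously differentiable functions of a finite-dimensional parameter $u$ near $0$, the last two in the supremum norm. Assume that $u=0$ gives model (\ref{obs}), (\ref{state}). Let $P_u^n$ be the law of the sample, and let $U$ be the complete-data score at $0$ in the direction $u-u'$. Then
\[
\limsup_{n\to\infty}\dtv\big(P^n_{u/\sqrt n},P^n_{u'/\sqrt n}\big)\le\tfrac12\|\Pi U\| .
\]
\end{lemma}

\begin{proof}
Fix $r$, put $m=\lceil n/r\rceil$, and enlarge the data to $Y_{1:mr}$ and $\phi_0,\phi_r,\dots,\phi_{mr}$. This can only increase the distance. The blocks of the enlarged data form a stationary Markov chain, and the law of $\phi_0$ does not depend on the parameter. Their Fisher information in the direction $u-u'$ is therefore $mI_r$, where $I_r$ is the information in $(\phi_0,Y_{1:r},\phi_r)$. By dominated convergence, $I_r$ is continuous in the parameter.

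The $L^1$-norm of the derivative of a density is at most the square root of the Fisher information. Integrating along the segment from $u'/\sqrt n$ to $u/\sqrt n$, we find that the upper limit is at most $\frac12(I_r(0)/r)^{1/2}$. By the Markov property,
\[
I_r(0)=\Big\|\sum_{t=1}^r\E[U_t|\cY,\phi_0,\phi_r]\Big\|^2 .
\]
Two applications of Lemma~\ref{lem:forget}(i) give
\[
\big\|\E[U_t|\cY,\phi_0,\phi_r]-\E[U_t|\cY]\big\|\le(\varrho^{r-t}+\varrho^{t-1})\|U\| .
\]
Hence $I_r(0)^{1/2}=\|\sum_{t=1}^r\E[U_t|\cY]\|+O(1)$. By (\ref{covid}), $I_r(0)/r\to\|\Pi U\|^2$ as $r\to\infty$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:noroot}.}
Let $\mu$ be the law of $x=(\tau,(\xi_k)_{k>k_0})$, and write $P_x^n$ for the law of the sample under (\ref{prior}). Put $\pi_n(x)=P_x^n(\sqrt n\,|\hat\tau_n-\tau|\le M)$, with $\pi_n=0$ outside the parameter space. For $\mu$-almost every $x$, the pattern is rich by Proposition~\ref{prop:rich}, and $\omega\notin\pi\Q$.

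Fix $N\ge1$. For a finitely supported sequence $z=(z_k)_{k>k_0}$ in $\Q+i\Q$ let $t_{n,j}=3Mj\,(1,z)/\sqrt n$. Let $E_z$ be the set of $x$ with
\[
\limsup_{n\to\infty}\ \sum_{j=1}^N\dtv\big(P^n_{x+t_{n,j}},P_x^n\big)\le1 .
\]
The score in the direction $(1,z)$ is $S_v+S_{h_z}$, where $h_z=2\operatorname{Re}\sum_kk^{-s}z_k\e^{ik\,\cdot}\in\mathcal P_{k_0}$. By Theorem~\ref{thm:tangent}, for almost every $x$ its norm can be made arbitrarily small by the choice of $z$. By Lemma~\ref{lem:tv}, the countably many measurable sets $E_z$ therefore cover almost all $x$. We shrink them so that they become disjoint with the same union.

The events $\{|\hat\tau_n-\tau-3Mj/\sqrt n|\le M/\sqrt n\}$, $j=1,\dots,N$, are disjoint. Hence
\[
\limsup_{n\to\infty}\ \sum_{j=1}^N\pi_n(x+t_{n,j})\le2\qquad\text{for }x\in E_z .
\]
The vectors $t_{n,j}$ tend to zero and move a fixed finite set of coordinates. Given the other coordinates, the restriction of $\mu$ to $E_z$ has a Lebesgue density in these. Continuity of translation in $L^1$ thus gives
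\[
\int_{E_z}\pi_n(x+t_{n,j})\,\mu(\rmd x)-\int_{E_z}\pi_n\,\rmd\mu\to0 .
\]
By the reverse Fatou lemma, $\limsup_n\int_{E_z}\pi_n\,\rmd\mu\le2\mu(E_z)/N$. Summing over $z$, with the bound $\mu(E_z)$ on each integral, yields $\limsup_n\int\pi_n\,\rmd\mu\le2/N$. As $N$ is arbitrary, (\ref{noroot}) follows. Fatou's lemma, applied for each integer $M$, gives the second assertion. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:upper}.}
Let $1\le R\le n/10$ and $\hat\Gamma(\ell)=(n-\ell)^{-1}\sum_{t=1}^{n-\ell}Y_tY_{t+\ell}$ for $1\le\ell\le5R$. By Lemma~\ref{lem:forget}(i), the variance of $\hat\Gamma(\ell)$ is at most $C\ell/n$, uniformly on $\Theta$. Let $\hat\theta$ minimize $\max_\ell|\Gamma_{\hat\theta}(\ell)-\hat\Gamma(\ell)|$ over $\Theta$ up to an error $1/n$. It can be chosen measurably from a countable set. Then $\Delta=\max_\ell|\Gamma_{\hat\theta}(\ell)-\Gamma_\theta(\ell)|$ satisfies $\E_\theta\Delta\le CR/\sqrt n$.

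Denote the quantities belonging to the two parameters by $(c_k,\lambda_k)$ and $(c_k',\lambda_k')$, labelled so that $|\lambda_1|\ge|\lambda_1'|$. The polynomial
\[
P(z)=z^R\prod_{|k|\le R,\ k\ne1}(z-\lambda_k)\prod_{0<|k|\le R}(z-\lambda_k')
\]
has degree $5R$ and no constant term, and its coefficients have absolute sum at most $16^R$. For $|k|>R$ we have $|P(\lambda_k)|,|P(\lambda_k')|\le16^R\e^{-cR^3}$. Since $\lambda_0=\lambda_0'$, formula (\ref{second}) gives
\[
|c_1|^2|P(\lambda_1)|\le16^R\big(\Delta+2L^2\e^{-cR^3}\big).
\]
Every linear factor of $P(\lambda_1)$ other than $\lambda_1-\lambda_1'$ has modulus at least
\[
\min\{1-|\lambda_1|,\ \operatorname{Im}\lambda_1,\ |\lambda_1|-|\lambda_1|^4\}\ge c>0 .
\]
Thus $|\lambda_1-\lambda_1'|\le C^R(\Delta+\e^{-cR^3})$. On the given compact set, $(\omega,\sigma_\eta)$ is a Lipschitz function of $\lambda_1$. The result follows by taking for $R$ the smallest integer with $\e^{-cR^3}\le n^{-1/2}$. \hfill$\Box$

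\medskip
\noindent\textbf{Proof of Corollary~\ref{cor}.}
By (\ref{deriv}) and Theorem~\ref{thm:tangent}, the supremum in (i) is $\|\Pi W\|^2$, which equals the right side by (\ref{covid}). For (ii), apply Lemma~\ref{lem:tv} to the family with increment density $q(1+u_1a)$ and pattern $f+u_2h$. The upper limit is at most $\frac12\|\Pi\{a(\phi_0-\phi_{-1})\}-S_h\|$. By Theorem~\ref{thm:tangent}, the infimum of this bound over $h$ is zero. \hfill$\Box$

\section*{References}

\begin{description}
\itemsep-0.04cm

\item Castillo, I. (2007) Semi-parametric second-order efficient estimation of the period of a signal. {\it Bernoulli} 13, 910--932.

\item Chamberlain, G. (1986) Asymptotic efficiency in semi-parametric models with censoring. {\it Journal of Econometrics} 32, 189--218.

\item Chen, X. and Santos, A. (2018) Overidentification in regular models. {\it Econometrica} 86, 1771--1817.

\item Chover, J., Ney, P. and Wainger, S. (1973) Functions of probability measures. {\it Journal d'Analyse Math\'ematique} 26, 255--302.

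\item Dahlhaus, R., Dumont, T., Le Corff, S. and Neddermeyer, J.C. (2017) Statistical inference for oscillation processes. {\it Statistics} 51, 61--83. arXiv:1412.4912.

\item Douc, R., Moulines, E. and Ryd\'en, T. (2004) Asymptotic properties of the maximum likelihood estimator in autoregressive models with Markov regime. {\it Annals of Statistics} 32, 2254--2304.

\item Dumont, T. and Le Corff, S. (2017) Nonparametric regression on hidden $\Phi$-mixing variables: identifiability and consistency of a pseudo-likelihood based estimation procedure. {\it Bernoulli} 23, 990--1021. arXiv:1209.0633.

\item Gassiat, E. and L\'evy-Leduc, C. (2006) Efficient semiparametric estimation of the periods in a superposition of periodic functions with unknown shape. {\it Journal of Time Series Analysis} 27, 877--910.

\item Gassiat, E., Rousseau, J. and Vernet, E. (2018) Efficient semiparametric estimation and model selection for multidimensional mixtures. {\it Electronic Journal of Statistics} 12, 703--740.

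\item Golubev, G.K. (1988) Estimating the period of a signal of unknown shape corrupted by white noise. {\it Problems of Information Transmission} 24, 288--299.

\item Gordin, M.I. (1969) The central limit theorem for stationary processes. {\it Soviet Mathematics Doklady} 10, 1174--1176.

\item Gross, R. (2020) Brownian motion can feel the shape of a drum. arXiv:2011.14153.

\item Hannan, E.J. (1973) The estimation of frequency. {\it Journal of Applied Probability} 10, 510--519.

\item Jensen, J.L. and Petersen, N.V. (1999) Asymptotic normality of the maximum likelihood estimator in state space models. {\it Annals of Statistics} 27, 514--535.

\item Matzinger, H. and Lember, J. (2006) Reconstruction of periodic sceneries seen along a random walk. {\it Stochastic Processes and their Applications} 116, 1584--1599.

\item Moss, D. and Rousseau, J. (2022) Efficient Bayesian estimation and use of cut posterior in semiparametric hidden Markov models. arXiv:2203.06081.

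\item Serra, P. (2026) A semi-parametric Bernstein--von Mises theorem at rate $n^{-3/2}$ for frequency estimation. arXiv:2611.00821.

\item Tierney, L. and Lambert, D. (1984) Asymptotic efficiency of estimators of functionals of mixed distributions. {\it Annals of Statistics} 12, 1380--1387.

\item van der Vaart, A.W. (1991) On differentiable functionals. {\it Annals of Statistics} 19, 178--204.

\end{description}

\end{document}
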